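# Exact Learning $k$-CNF Below Its Monotone Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty's Monotone Theory learns a $k$-CNF from membership and equivalence queries in time polynomial in the number of variables $n$, the DNF size $s$ and $2^k$. The last quantity comes from the monotone dimension. We ask whether a learner has to pay it, and prove

1) Any $k$-CNF is learnable in time $poly(n)\,2^{O(k^{1/3}\log^2 s)}$.

More generally,

2) Any boolean function with a CNF in which at most $t$ clauses are longer than $k$ is learnable in time $poly(n,t)\,2^{O(k^{1/3}\log^2 s)}$.

The main tool applies to every $s$-term DNF. From any satisfying assignment it builds a quasipolynomial list that, with probability $1/2$, contains a term within distance $\log s$ of that assignment.

## 1 Introduction

Three parameters are known to control the time needed to learn an $s$-term DNF over $n$ variables. The first is the number of variables: Klivans and Servedio [KS04] achieve time $2^{O(n^{1/3}\log n\log s)}$. The second is the number of terms: Blum and Rudich [BR92] achieve $poly(n,2^s)$, and Alman, Nadimpalli, Patel and Servedio [ANPS25b] improve this to $poly(n)2^{\tilde O(\sqrt s)}$. The third is the *width*, the least $k$ for which the target is also a $k$-CNF (a CNF with at most $k$ literals in each clause). Valiant [V84] achieves $n^{O(k)}$, and the Monotone Theory of Bshouty [B95] achieves $poly(n,s,2^k)$.

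The width is at most $\min(n,s)$ and can be far smaller than both. It is also the only one of the three for which no subexponential bound was known. The Monotone Theory cannot supply one. It learns one unate function for each assignment in an M-basis of the target, and the $k$-term, $k$-variable function $\bigvee_{i\le k/2}(x_{2i-1}\oplus x_{2i})$ needs a separate assignment for each of its $2^{k/2}$ isolated zeros. The algorithms for few terms do not supply one either. They protect one literal in each term, so their exponent is a power of $s$ however small the width is.

In this paper we show that, at a quasipolynomial cost, the width can take the place of the number of variables.

1. Any $k$-CNF is learnable in time $poly(n)2^{O(k^{1/3}\log^2s)}$.
2. Clauses longer than $k$ can be added at a cost polynomial in their number.
3. PAC learning a $k$-CNF with membership queries reduces to agnostically learning a single term over $k\log s$ variables.

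The idea is the following. If an assignment can be turned into a positive example in $k+1$ disjoint ways, then it is itself positive, and the hypothesis can accept it without knowing any term that it satisfies. So at a positive counterexample, fixing $k\log s$ variables removes all the nearby positive examples that the learner already recognizes. We show how to find a nearby term of what remains. That term must carry new information.

## 2 The Learning Model

We use Angluin's model of exact learning [A88]. The target is a function $f:\{0,1\}^n\to\{0,1\}$. A *membership query* on $x$ returns $f(x)$. An *equivalence query* EQ$(h)$, where $h$ is a boolean circuit, either confirms that $h\equiv f$ or returns a *counterexample* $y$ with $h(y)\ne f(y)$. The counterexample is *positive* if $f(y)=1$ and *negative* otherwise.

Our exact learners are randomized and halt only when a hypothesis is confirmed. Time means expected time, against an oracle that may see all earlier coin tosses. The learner is given the parameters $k\ge1$ and $s\ge2$. We assume $n\ge 2$, and $\log$ is to base 2.

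Theorem 3 concerns the distribution-free PAC model [V84] with membership queries and constant confidence. An *agnostic learner for terms* receives examples from an arbitrary distribution on $\{0,1\}^m\times\{0,1\}$. With probability $2/3$ it outputs a circuit whose error exceeds that of the best term by at most a given $\delta$.

## 3 Results

Throughout, $s$ is an upper bound on the DNF size of the target.

**Theorem 1.** *Any $k$-CNF is learnable in time $poly(n)\,2^{O(k^{1/3}\log^2s)}$.*

For a set of assignments $A$, the class $\Lambda(A)$ of [B95] consists of the functions with a CNF whose every clause is falsified by a member of $A$.

**Theorem 2.** *Let $f=f_1\wedge f_2\wedge f_3$, where $f_1$ is a $k$-CNF, $f_2\in\Lambda(A)$ for a given $A$, and $f_3$ has CNF size $t$. Then $f$ is learnable in time $poly(n,|A|,t)\,2^{O(k^{1/3}\log^2s)}$.*

**Theorem 3.** *Suppose that terms over $m$ variables are agnostically learnable in time $\tau(m,\delta)$. Then any $k$-CNF is PAC learnable with membership queries to error $\epsilon$ in time polynomial in $n^{\log s}$, $1/\epsilon$ and $\tau(k\lfloor\log s\rfloor,\ \epsilon^2n^{-O(\log s)})$.*

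In the PAC model, then, the exponent $1/3$ is simply the one known for agnostically learning a term [DKR25, CPS25], and any improvement there carries over to the width. All three theorems rest on a fourth, which makes no assumption on the width.

**Theorem 4.** *Fix any DNF for $f$ with at most $s$ terms. Given $y$ with $f(y)=1$ and membership queries, one can build in time $n^{O(\log s)}$ a list that, with probability at least $1/2$, contains a term of this DNF in which $y$ falsifies at most $\log s$ literals.*

The closest earlier result is [ANPS25a, Theorem 1]. It uses locally mixing random walks to list some term in time $(ns)^{O(\log (ns))}$, and does not say where that term lies. For us the location is essential.

The theorems have the following consequences.

**Result 1.** *A polynomial size DNF of width $k$ is learnable in time $n^{O(k^{1/3}\log n)}$.*

**Proof.** Take $s=poly(n)$ in Theorem 1. $\Box$

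At $k=n$ this equals the bound of [KS04], who need no membership queries. It improves on both [KS04] and [B95] in the whole range $\log^3n\ll k\ll n$. For $k=o(\log^3s)$ the Monotone Theory remains faster than Theorem 1.

**Result 2.** *For any constant $0<c<1/3$, a $(\log n)^{3-6c}$-CNF of DNF size $2^{O((\log n)^c)}$ is learnable in time polynomial in $n$. In particular, so is a conjunction of $(\log n)^{1/6}/\log\log n$ formulas, each a $\log^2n$-term DNF.*

**Proof.** Here $k^{1/3}\log^2s=O(\log n)$. A conjunction of $j$ formulas, each a $k$-term DNF, has width at most $k$ and DNF size at most $k^j$. The second claim is therefore the case $c=1/6$. $\Box$

The polynomial time result of [B95] stops at width $O(\log n)$, and that of [ANPS25b] at DNF size about $\log^2n$.

**Result 3.** *Consider a circuit of AND and OR gates over literals, with OR fanin at most $b$, at most $j$ OR gates on any path, and arbitrary AND fanin. It is learnable in time $poly(n)2^{O(b^{j/3}\log^2s)}$.*

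**Proof.** An AND gate does not increase the maximum width, and an OR gate multiplies it by at most $b$. $\Box$

For these circuits [B95] gives $poly(n,s)2^{O(b^j)}$.

**Result 4.** *A function with a CNF in which at most $t$ clauses are longer than $k$ is learnable in time $poly(n,t)2^{O(k^{1/3}\log^2s)}$.*

**Proof.** Take $A=\emptyset$ in Theorem 2. $\Box$

The CDNF-algorithm of [B95] is charged for every clause, whereas here the number of short clauses does not matter.

We do not know whether $k$ in Theorem 1 can be replaced by the logarithm of the CNF size, and this appears to be much harder. Let $F$ be an OR of $poly(m)$ many $(\log m)$-CNFs over $m$ variables. Introduce a variable for every clause of width at most $\log m$, write $F$ as a DNF in these variables, and add terms that accept whenever a new variable differs from its clause. The result has DNF size $m^{O(\log m)}$ and at most $2^m$ zeros. So such a theorem would learn $F$ in time $2^{\tilde O(m^{1/3})}$. For general depth 3 circuits the best bound we know of is $2^{m-\Omega(m)}$ [CFPS26].

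Section 4 develops the tools and proves Theorem 4. Section 5 gives the main algorithm, with $\log(ns)$ in place of $\log s$. Section 6 reduces $n$ to $poly(s)$ and so proves Theorem 1. Sections 7 and 8 prove Theorems 2 and 3.

## 4 Completions and Sweeps

We fix a DNF for $f$ with at most $s$ terms, all satisfiable, and call these the *terms of $f$*. A term is identified with its set of literals. For a set of coordinates $K$, let $T_K$ and $T_{\bar K}$ be the literals of $T$ inside and outside $K$, and let $[y]_K$ be the term that fixes the coordinates of $K$ as in $y$. We write $x^B$ for $x$ with the coordinates in $B$ flipped, and $x^i$ for $x^{\{i\}}$.

Put $r=\lfloor\log s\rfloor$. A *block* is a set of at most $r$ coordinates, possibly empty. The number of blocks is $N\le(n+1)^r$.

**Definition 1.** The *completion* $\widehat G$ of a boolean function $G$ is defined as follows. If $G(x)=1$ then $\widehat G(x)=1$. Otherwise, scan the nonempty blocks in a fixed order, selecting $B$ whenever $G(x^B)=1$ and $B$ is disjoint from the blocks already selected. If more than $k$ blocks are selected then $\widehat G(x)=1$. If not, $\widehat G(x)=0$, and $K_G(x)$ denotes the union of the selected blocks.

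**Lemma 1.**

1. Suppose that $\widehat G(x)=1$ and that $x$ falsifies a clause of width at most $k$ implied by $f$. Then some block $B$ has $G(x^B)=1$ and $f(x^B)=0$.
2. If $\widehat G(y)=0$, then $|K_G(y)|\le kr$, and $G(y^B)=0$ for every block $B$ disjoint from $K_G(y)$.

**Proof.** In part 1, take $B=\emptyset$ if $G(x)=1$. Otherwise one of the selected blocks contains no variable of the clause, and flipping it leaves the clause false. Part 2 holds because the selected family is maximal. $\Box$

Part 1 is Nisan's observation that block sensitivity is at most certificate complexity [N91]. It is our only use of the width.

Figure 1 gives the procedure that looks for terms. Sweeps were introduced in [BR92], and sweeps in random order in [ANPS25b]. What we add is the shift of the starting point by $B$ and the lexicographic analysis below.

> **Sweep$(y,B,p)$**, where $f(y^B)=1$
>
> 1) $x\leftarrow y^B$. Give each $i\notin B$ an independent uniform time $\xi_i\in[0,1]$.
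> 2) Visit the coordinates $i\notin B$ with $\xi_i\le p$ in order of time. On visiting $i$, set $x\leftarrow x^i$ if $f(x^i)=1$.
> 3) At the start and after each visit, output $[x]_X$, where $X$ consists of $B$, the visited coordinates that were not flipped, and the unvisited $i\notin B$ with $f(x^i)=0$.

Figure 1: *A procedure that outputs at most $n+1$ terms using $O(n^2)$ membership queries.*

**Lemma 2.** Let $f(y)=1$, let $0<p<1$, and let $L$ be an integer with $(1-p)^L\le1/(2s)$. There is a term $T$ of $f$ for which the following hold, where $B$ is the set of coordinates at which $y$ falsifies $T$.

1. $p^{|B|}\ge1/s$.
2. With probability at least $1/(2s)$, Sweep$(y,B,p)$ outputs a term $S\subseteq T$ with $|T\setminus S|<L$.

**Proof.** For each term $T$ of $f$, let $B_T$ and $U_T$ be the coordinates of the literals of $T$ that $y$ falsifies and satisfies, respectively. Give independent uniform times to all $n$ coordinates, and let $W=\{i:\xi_i\le p\}$. Call $T$ *eligible* if $B_T\subseteq W$. The *word* of $T$ is the indicator vector of $U_T$, read along $W$ in order of time. Say that $T$ *wins* if it is eligible and no eligible term has a lexicographically smaller word.

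A term satisfied by $y$ is always eligible, so some term always wins. Hence some fixed $T$ wins with probability at least $1/s$. Put $B=B_T$. Since $T$ is eligible with probability $p^{|B|}$, part 1 follows.

Run Sweep$(y,B,p)$ with the same times, and call the run *faithful* if it flips no coordinate of $U_T$. We claim that the run is faithful whenever $T$ wins. Suppose instead that $i$ is the first coordinate of $U_T$ to be flipped. Until then $x$ satisfies $T$, so every visited coordinate outside $U_T$ has been flipped. Just after $i$ is flipped, $x$ satisfies some term $T'$ of $f$. As $B\subseteq W$, this $x$ differs from $y$ only inside $W$, so $T'$ is eligible.

Moreover $x$ differs from $y$ at $i$ and at every earlier coordinate of $W\setminus U_T$, including those in $B$. None of these coordinates can lie in $U_{T'}$. So the word of $T'$ is at most the word of $T$ in every position before $i$, and is smaller at $i$. This contradicts the assumption that $T$ wins. The run is therefore faithful with probability at least $1/s$.

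As long as no coordinate of $U_T$ has been flipped, $x$ satisfies $T$. Each output $S$ is then contained in $T$, and the coordinates of $T\setminus S$ form the set
$$E=\{i\in U_T:\ i\text{ is unvisited and }f(x^i)=1\}.$$
If the next coordinate visited is in $E$, the run is not faithful.

Consider the event that the run is faithful and $|E|\ge L$ at every output. Put $n'=n-|B|$. The event is impossible if $n'<L$. Otherwise, condition on the number $j$ of visits. Each visited coordinate is uniform among those not yet visited, so the event has probability at most
$$\prod_{a=0}^{j-1}\max\Big(0,\,1-\frac{L}{n'-a}\Big).$$
This product is the probability that the $j$ visits avoid a fixed set of $L$ coordinates. Its average over $j$ is $(1-p)^L\le1/(2s)$. Subtracting from $1/s$ gives part 2. $\Box$

**Lemma 3.** There is a procedure Decode$(y,K)$ that runs in time $n^{O(\log s)}$ and outputs a list of terms on the variables outside $K$, with the following property. For every $y$ with $f(y)=1$ and every set of coordinates $K$, there are a term $T=T(y,K)$ of $f$ and a block $B=B(y,K)$ disjoint from $K$ such that $T(y^B)=1$, and the list contains $T_{\bar K}$ with probability at least $1/2$.

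**Proof.** Fix the coordinates of $K$ as in $y$. The restricted function is the disjunction of the terms $T_{\bar K}$ with $T_K(y)=1$. Apply Lemma 2 to it with $p=1/2$ and $L=r+2$, obtaining $T$ and $B$. Part 1 shows that $B$ is a block.

Decode tries every block $B'$ disjoint from $K$ with $f(y^{B'})=1$. For each it runs $2s$ independent sweeps on the restricted function, and it lists every extension of every output by at most $r+1$ literals. It fails with probability at most $(1-1/(2s))^{2s}<1/2$. $\Box$

Theorem 4 is the case $K=\emptyset$.

Like [KS04] and [ANPS25b], we approximate terms by polynomials of low degree.

**Lemma 4.** For an integer $w\ge1$ and $0<\eta<1/3$ there is a polynomial $q(z)=\sum_{j=0}^Dc_j\binom zj$ such that
$$|q(0)-1|\le\eta,\qquad |q(z)|\le\eta\ \text{ for }z=1,\dots,w,$$
where $D\le w$, $D=O(\sqrt{w\log(1/\eta)})$ and $|c_j|\le2^{j+1}$.

**Proof.** The OR of $w$ bits is approximated pointwise within $\eta$ by a multilinear polynomial of degree $O(\sqrt{w\log(1/\eta)})$ [BCWZ99]. Subtract it from 1 and average over the inputs of each Hamming weight $z$. This gives a polynomial $q(z)$ of no larger degree [MP69]. The bound on the coefficients follows from $c_j=\sum_i(-1)^{j-i}\binom jiq(i)$. $\Box$

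## 5 Learning A $k$-CNF Over Few Variables

In this section $\ell=\log(ns)$, and we may assume $k\le n$.

**Proposition A.** Any $k$-CNF is learnable in time $2^{O(k^{1/3}\ell^2)}$, with hypotheses whose size always obeys the same bound.

### 5.1 The Width-Algorithm

Put
$$u=r\lceil k^{2/3}/r\rceil,\qquad w=2u+r,\qquad J=\lfloor kr/u\rfloor,\qquad P=64s(J+1),\qquad \eta=\frac1{4sN},$$
and take $q$ and $D$ from Lemma 4. An assignment is *close* to a term $Q$ if it falsifies at most $w$ literals of $Q$.

The algorithm keeps lists $\mathcal Q_0,\dots,\mathcal Q_J$ of candidate terms. Assignments close to a candidate are handled by a polynomial, and the others are used to delete literals from it. This division is adapted from [DKR25].

There is one feature for each listed term $Q$ and each $I\subseteq Q$ with $|I|\le D$. The feature $\phi_{Q,I}(x)$ is 1 if $x$ is close to $Q$ and falsifies all the literals of $I$, and is 0 otherwise. Let $\phi(x)\in\{0,1\}^d$ be the vector of all features, and put
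$$\gamma=\frac1{4N^2d},\qquad R=\frac{8ds^24^{D+1}}{\gamma}.$$
These quantities are recomputed in each phase of Figure 2.

> **The Width-Algorithm**
>
> 1) $\mathcal Q_0\leftarrow\{\text{the empty term}\}$, and $\mathcal Q_j\leftarrow\emptyset$ for $j\ge1$.
> 2) Perform steps 3–5 (a *phase*) $P$ times, then go to 1.
> 3) Build $\phi$ from the current lists, and set $\theta\leftarrow0\in\mathbb R^d$.
> 4) Perform the following (a *round*) $R$ times.
>    - Let $G(x)=1$ iff $\theta\cdot\phi(x)\ge1/(2N)$.
>    - Ask EQ$(\widehat G)$. Halt if it is confirmed, and otherwise let $y$ be the counterexample.
>    - If $f(y)=0$, find a block $B$ with $G(y^B)=1$ and $f(y^B)=0$, and set $\psi\leftarrow-N\phi(y^B)$.
>    - If $f(y)=1$, set $K\leftarrow K_G(y)$ and $\psi\leftarrow\sum\phi(y^B)$, summed over the blocks $B$ disjoint from $K$.
>    - $\theta\leftarrow\theta+\gamma\psi$.
> 5) Choose one of the $R$ rounds uniformly. If its counterexample was positive, use its $y$ and $K$ as follows.
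>    - (a) For $j=J-1,\dots,0$ and each $Q\in\mathcal Q_j$ with at least $2u$ literals falsified by $y$, split $2u$ of these literals into $2r$ equal groups. Add to $\mathcal Q_{j+1}$ every term obtained from $Q$ by deleting $r$ groups.
>    - (b) For each $S$ in Decode$(y,K)$, add $S\cup[y]_K$ to $\mathcal Q_0$.

Figure 2: *An algorithm that learns a $k$-CNF of DNF size $s$ in time $2^{O(k^{1/3}\log^2(ns))}$.*

The block needed at a negative counterexample exists by (1) in Lemma 1. It is found with at most $N$ membership queries.

#### 5.1.1 Proof of correctness

The *level* of a term $T$ of $f$ is the largest $j$ for which $\mathcal Q_j$ contains a term $Q_T$ with
$$T\subseteq Q_T\quad\text{and}\quad|Q_T\setminus T|\le kr-ju.$$
If there is no such $j$, the level is $-1$. Between executions of step 1 the levels never decrease, so they rise at most $s(J+1)$ times in all. We show that a phase that reaches step 5 raises a level with probability at least $1/32$.

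Fix a phase, and fix $Q_T$ for each term $T$ whose level is nonnegative at the start of the phase. Call these terms *known*. A round with a positive counterexample $y$ is *explained* if, for some known $T$ and some block $B$ disjoint from $K$, the assignment $y^B$ satisfies $T$ and is close to $Q_T$. Rounds with negative counterexamples also count as explained.

**Claim 1.** In a phase that reaches step 5, at least $R/16$ rounds are unexplained.

**Proof.** We use the perceptron argument for inseparable data (see [FS99]). Define $\theta^*$ by starting from 0 and adding $c_{|I|}$ to entry $(Q_T,I)$, for every known $T$ and every $I\subseteq T$ with $|I|\le D$. Then
$$\|\theta^*\|^2\le ds^24^{D+1}=\gamma R/8.$$
Let $\nu_T(x)$ be the number of literals of $T$ that $x$ falsifies. We have
$$\theta^*\cdot\phi(x)=\sum_{T\text{ known},\ x\text{ close to }Q_T}q(\nu_T(x)).\tag{1}$$
In each summand $\nu_T(x)\le w$, so the summand is within $\eta$ of $T(x)$.

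At a negative counterexample, $\theta\cdot\psi\le-1/2$ because $G(y^B)=1$. Since $f(y^B)=0$, (1) gives $\theta^*\cdot\psi\ge-Ns\eta=-1/4$.

At a positive counterexample, $\theta\cdot\psi<1/2$ by (2) in Lemma 1. Here (1) gives $\theta^*\cdot\psi\ge-1/4$ in every round, and $\theta^*\cdot\psi\ge3/4$ in an explained round.

Thus $(\theta^*-\theta)\cdot\psi$ is at least $1/4$ in an explained round and at least $-3/4$ in any round. The update changes $\|\theta^*-\theta\|^2$ by
$$-2\gamma(\theta^*-\theta)\cdot\psi+\gamma^2\|\psi\|^2,$$
and $\gamma^2\|\psi\|^2\le\gamma^2N^2d=\gamma/4$. The change is therefore at most $-\gamma/4$ in an explained round and at most $7\gamma/4$ otherwise. If $e$ rounds are unexplained, then
$$0\le\frac{\gamma R}8-(R-e)\frac\gamma4+e\,\frac{7\gamma}4,$$
which gives $e\ge R/16$. $\Box$

**Claim 2.** If step 5 chooses an unexplained round, a level rises with probability at least $1/2$.

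**Proof.** Let $T=T(y,K)$ and $B=B(y,K)$ be as in Lemma 3.

Suppose first that $T$ is not known. With probability at least $1/2$, step 5(b) adds $T_{\bar K}\cup[y]_K$ to $\mathcal Q_0$. This term contains $T$ and has at most $|K|\le kr$ other literals, so $T$ becomes known.

Now suppose that $T$ has level $j\ge0$. The round is unexplained and $T(y^B)=1$, so $y^B$ is not close to $Q_T$. Hence $y$ falsifies more than $w-r=2u$ literals of $Q_T$, and at most $r$ of them belong to $T$. In particular $|Q_T\setminus T|\ge u$, so $j<J$. At least $r$ of the $2r$ groups formed in step 5(a) contain no literal of $T$. Deleting $r$ such groups removes $u$ literals of $Q_T\setminus T$, and $T$ reaches level $j+1$. $\Box$

By the two claims, the expected number of phases completed between consecutive executions of step 1 is at most $32s(J+1)=P/2$. By Markov's inequality, the algorithm halts before returning to step 1 with probability at least $1/2$.

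#### 5.1.2 The Complexity of the Width-Algorithm

We have $J\le k^{1/3}r$ and $\log P=O(\ell)$. At all times
$$|\mathcal Q_0|\le1+Pn^{O(\log s)}\qquad\text{and}\qquad|\mathcal Q_{j+1}|\le P\tbinom{2r}r|\mathcal Q_j|\le Ps^2|\mathcal Q_j|.$$
So the lists hold $2^{O(\ell^2+J\ell)}=2^{O(k^{1/3}\ell^2)}$ terms.

If $k^{2/3}\ge r$, then $w=O(k^{2/3})$ and $\log(1/\eta)=O(\ell^2)$, so $D=O(k^{1/3}\ell)$. Otherwise $D\le w=O(r)$, and the same bound holds. Each listed term has at most $(n+1)^D$ features. Therefore $d$ and $R$ are $2^{O(k^{1/3}\ell^2)}$.

The entries of $\theta/\gamma$ are integers of magnitude at most $NR$, and evaluating $\widehat G$ takes $N$ evaluations of $G$. This proves Proposition A. $\Box$

## 6 Reducing the Number of Variables

A *restriction* of $f$ is obtained by fixing some variables to constants. The next proposition holds for every DNF, whatever its width.

**Proposition B.** There is $m=O(s^2\log^2s)$ with the following property. Suppose an algorithm $\mathcal A$ learns every restriction of $f$ to at most $m$ variables in time $\tau$, with hypotheses of size at most $\tau$. Then $f$ is learnable in time $poly(n,s,\tau)$.

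Restrictions increase neither the width nor the DNF size, and $\log(ms)=O(\log s)$. So Propositions A and B together give Theorem 1.

Adding variables as counterexamples expose them goes back to [BHL95]. The use of noise to avoid the variables of long terms is from [ANPS25b].

### 6.1 The Frame-Algorithm

For a large enough absolute constant $\kappa$, put
$$L_0=\lceil2s\ln(2s)\rceil,\quad\beta=\frac1{2L_0},\quad L_1=\lceil\kappa L_0\ln s\rceil,\quad m=2sL_1,\quad Z=8s^2(m+2).$$

A *frame* $F$ consists of a term $S_F$, a set $V_F$ of variables not occurring in $S_F$, and a uniformly random assignment $\rho_F$. The variables in neither $S_F$ nor $V_F$ are *outer*. For $x$ satisfying $S_F$, let $\pi_F(x)$ be $x$ with its outer coordinates replaced by those of $\rho_F$. Then $f(\pi_F(x))$ is a restriction of $f$ to $V_F$. The frame runs its own copy of $\mathcal A$ on this restriction. The copy waits at each equivalence query, and we write $h_F$ for its current hypothesis.

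Suppose $S_F(v)=1$ and $f(\pi_F(v))\neq f(v)$. To *probe* $F$ at $v$, form $\tilde v$ by flipping each outer coordinate of $v$ independently with probability $\beta$. If $f(\tilde v)\ne f(v)$, do nothing. Otherwise the probe *succeeds*. In that case, move from $\tilde v$ to $\pi_F(v)$ by replacing the outer coordinates in increasing order, and add to $V_F$ one coordinate at which the value of $f$ changes. If now $|V_F|>m$, discard $F$. If not, draw a fresh $\rho_F$ and restart the copy of $\mathcal A$.

> **The Frame-Algorithm**
>
> 1) Start a *trial* with no frames.
> 2) Ask EQ$(\bigvee_FS_F\wedge h_F)$. Halt if it is confirmed, and otherwise let $v$ be the counterexample.
> 3) If some $F$ has $S_F(v)=1$ and $h_F(v)\ne f(\pi_F(v))$, give the $V_F$-part of $v$ to its copy as a counterexample, and go to 2.
> 4) Probe at $v$ every $F$ with $S_F(v)=1$ and $f(\pi_F(v))\ne f(v)$.
> 5) If $f(v)=1$, run Sweep$(v,\emptyset,1/(2s))$. For each output $S$ create a frame with $S_F=S$ and $V_F=\emptyset$.
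> 6) If this trial has run $Z$ sweeps, go to 1. Otherwise go to 2.

Figure 3: *A reduction from $n$ variables to $O(s^2\log^2s)$ variables.*

#### 6.1.1 Proof of correctness

When step 4 is reached, every frame with $S_F(v)=1$ has $h_F(v)=f(\pi_F(v))$. So if $v$ is positive, all of these frames are probed. If $v$ is negative, at least one is probed. A probe at a negative $v$ succeeds with probability at least $1-s\beta\ge1/2$, because it suffices to preserve one false literal in each term.

The *principal frame* of a term $T$ of $f$ is the first frame of the trial with $S_F\subseteq T$ and $|T\setminus S_F|<L_0$, if there is one. We first show that, with probability at least $3/4$, no principal frame is discarded during the trial.

Call a term of $f$ *long* for a frame if it currently has at least $2L_1$ outer literals. A draw of $\rho_F$ or $\tilde v$ is *unlucky* if it satisfies the first $L_1$ or the last $L_1$ outer literals of some long term. Given the past, a draw is unlucky with probability at most
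$$2s(1-\beta)^{L_1}\le2s^{1-\kappa/2}.$$
A frame draws $\rho_F$ at most $m+1$ times. It is probed at most $Z$ times at positive counterexamples, and in expectation at most $2(m+1)$ times at negative ones. So the principal frames make at most $s(Z+3m+3)=O(\kappa s^5\log^2s)$ draws in expectation. For large $\kappa$, the probability that one of them is unlucky is at most $1/4$.

Suppose none is unlucky, and consider a successful probe of a principal frame. On the outer coordinates, each assignment between $\tilde v$ and $\pi_F(v)$ consists of a prefix of $\rho_F$ followed by a suffix of $\tilde v$. It therefore satisfies no long term. The coordinate added to $V_F$ occurs in a term satisfied on one side of the change, and that term has fewer than $2L_1$ outer literals. Adding the coordinate lowers this number. Each term thus accounts for fewer than $2L_1$ additions, so $|V_F|\le m$ and the frame is never discarded.

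Next, suppose that step 4 is reached with a positive $v$ while no principal frame has been discarded. There are two cases.

- Some term satisfied by $v$ has a principal frame. The probe of that frame succeeds with probability at least $1-L_0\beta=1/2$.
- No term satisfied by $v$ has one. Apply Lemma 2 with $p=1/(2s)$ and $L=L_0$. Part 1 forces $B=\emptyset$, so $v$ satisfies the term $T$ of the lemma. By part 2, step 5 gives $T$ a principal frame with probability at least $1/(2s)$.

These two kinds of progress occur at most $s(m+2)$ times in a trial. So the expected number of such visits to step 4 is at most $2s^2(m+2)=Z/4$, and there are $Z$ of them with probability at most $1/4$. Altogether, a trial ends in step 6 with probability at most $1/2$.

#### 6.1.2 The Complexity of the Frame-Algorithm

A trial creates at most $Z(n+1)$ frames and starts at most $Z(n+1)(m+1)$ copies of $\mathcal A$. Each copy receives only valid counterexamples, so its expected running time and its expected number of queries are at most $\tau$. This bounds the iterations that end in step 3.

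Step 4 is reached at most $Z$ times with a positive $v$, and in expectation at most $2Z(n+1)(m+1)$ times with a negative $v$. Apart from the work of the copies, an iteration takes time $poly(n,s,\tau)$. This proves Proposition B. $\Box$

## 7 Learning With Long Clauses

To prove Theorem 2 we run the Width-Algorithm together with the algorithms of [B95]. Recall that $\mathcal M_a(f)(x)=1$ if and only if $f$ has a satisfying assignment in the smallest subcube containing $a$ and $x$. We use two facts from [B95, Sections 4 and 5].

- (i) If $f$ implies a clause $C$ and $C(a)=0$, then $\mathcal M_a(f)$ implies $C$.
- (ii) $\mathcal M_a(f)$ has a DNF of at most $s$ terms with the following property. If $H_a$ is a disjunction of some of these terms, $f(v)=1$ and $H_a(v)=0$, then a walk from $v$ toward $a$ finds another of the terms in polynomial time.

Keep a set $A'$, initially $A$, and a disjunction $H_a$, initially 0, for each $a\in A'$. When the Width-Algorithm asks EQ$(\widehat G)$, we ask
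$$\mathrm{EQ}\Big(\widehat G\wedge\bigwedge_{a\in A'}H_a\Big)$$
instead, and halt if it is confirmed. A counterexample $v$ falls under one of four cases.

1. $v$ is positive and $H_a(v)=0$ for some $a$. Add a term to $H_a$ by (ii), and ask again.
2. $v$ is positive and all $H_a(v)=1$. Then $\widehat G(v)=0$, and we pass $v$ to the Width-Algorithm.
3. $v$ is negative and some block $B$ has $G(v^B)=1$ and $f(v^B)=0$. We pass $v$ to the Width-Algorithm.
4. $v$ is negative and there is no such block. Add $v$ to $A'$ with $H_v=0$, and ask again.

In case 4 we have $\widehat G(v)=1$, so $v$ satisfies $f_1$ by (1) in Lemma 1. Also $\mathcal M_a(f)(v)=1$ for all $a\in A'$. By (i), $v$ satisfies every clause of $f_2$ and $f_3$ that is falsified by a member of $A'$. Hence $v$ falsifies a clause of $f_3$ that no earlier member of $A'$ falsifies. So case 4 occurs at most $t$ times, and case 1 at most $s(|A|+t)$ times.

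Section 5 used the width only to obtain the block that case 3 supplies, so its analysis is unchanged. The total time is $poly(|A|,t)2^{O(k^{1/3}\log^2(ns))}$.

A restriction of $f$ again has the form in Theorem 2, with $A$ replaced by its projection onto the free variables. Proposition B now gives the theorem. $\Box$

## 8 A Reduction to Learning One Term

In this section we prove Theorem 3. The unequal weighting of the two kinds of error follows [KKM12].

Let $\mu$ be the distribution of the examples. Let $\mu'$ be the distribution of $x^B$, where $x\sim\mu$ and $B$ is a uniform block. Membership queries let us label samples from $\mu'$. Put
$$\lambda=\frac\epsilon{2N},\qquad\alpha=\frac\epsilon{4sN},\qquad\delta=\frac{\lambda\alpha}4,$$
and define the *score* of a function $G$ to be
$$\sigma(G)=\lambda\Pr_{\mu'}[G=1,f=1]-\Pr_{\mu'}[G=1,f=0].$$

We start from $G=0$ and only increase the score. As long as $\sigma(G)\ge0$, (1) in Lemma 1 gives
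$$\Pr_\mu[\widehat G=1,f=0]\le N\Pr_{\mu'}[G=1,f=0]\le N\lambda=\epsilon/2.\tag{2}$$

One *attempt* to increase the score goes as follows. Draw $y\sim\mu$. If $f(y)=1$ and $\widehat G(y)=0$, put $K=K_G(y)$. For each $S$ in Decode$(y,K)$, define
$$\omega(z)=\begin{cases}0&\text{if }S(z)=0\text{ or }G(z)=1,\\ \lambda&\text{otherwise, if }f(z)=1,\\ -1&\text{otherwise.}\end{cases}$$
Run the agnostic learner with accuracy $\delta$ on the at most $kr$ variables of $K$. An example for it is the $K$-part of $z\sim\mu'$, labeled 1 with probability $(1+\omega(z))/2$. The error of a hypothesis $g$ on these examples is a constant minus its *gain*
$$\mathbb E[g\,\omega]=\sigma(G\vee(S\wedge g))-\sigma(G).$$
Estimate the gain of each output $g$ to within $\delta$ by sampling. If some estimate is at least $2\delta$, replace $G$ by the corresponding $G\vee(S\wedge g)$.

Suppose that $\Pr_\mu[\widehat G=0,f=1]\ge\epsilon/4$. Then a single term $T$ equals $T(y,K_G(y))$ on a set of such $y$ of measure at least $\epsilon/(4s)$. By Lemma 3 and (2) in Lemma 1, each $y$ in this set has a block $B$ with $T(y^B)=1$ and $G(y^B)=0$. Hence
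$$\Pr_{\mu'}[T=1,G=0]\ge\alpha.$$
With probability at least $\epsilon/(8s)$, the attempt draws $y$ from this set and lists $S=T_{\bar K}$. For this $S$ the term $T_K$ has gain at least $\lambda\alpha=4\delta$. So with probability $2/3$ the agnostic learner returns a hypothesis of gain at least $3\delta$, and $G$ is updated if the estimate is accurate.

When all estimates are accurate, each update raises the score by at least $\delta$. The score never exceeds $\lambda$, so there are at most $4/\alpha$ updates. We stop after $O((s/\epsilon)\log(1/\alpha))$ consecutive attempts without an update, and output $\widehat G$.

Take $poly(n^{\log s},1/\epsilon)$ samples for each estimate. By Hoeffding's inequality and a union bound, with probability at least $2/3$ all estimates are accurate and we do not stop while $\Pr_\mu[\widehat G=0,f=1]\ge\epsilon/4$. By (2), the error of the output is then below $\epsilon$. The time is polynomial in $n^{\log s}$, $1/\epsilon$ and $\tau(kr,\delta)$, where $\delta=\epsilon^2/(32sN^2)$. $\Box$
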